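# Twice the p-value: Minimax Regret and the Tails of the Z Statistic in Two-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-armed bandit with equal means, the usual $Z$ statistic is asymptotically normal under the Upper Confidence Bound (UCB) policy, but not under Thompson Sampling. This paper asks by what *factor* the textbook p-value must be multiplied to be valid at every significance level, and how small that factor can be when regret is low. For Gaussian rewards and horizon $n$, the minimax regret among policies that need a factor of at most $\kappa\in[1,2]$ is shown to be of order $n^{2/(2+\kappa)}$. It is of order $n^{1/\kappa}$ if identical arms must also be sampled in a balanced way. Thus $2$ is the smallest constant compatible with $\mathcal O(\sqrt n)$ regret, and a simple randomized policy achieves it for every $n$. The exponent $2/(2+\kappa)$ also governs textbook confidence intervals at all gaps. UCB, in contrast, needs a factor of order at least $\log^2 n$. For Bernoulli rewards, the factor $2$ is necessary even at levels that do not depend on $n$, and no constant factor suffices for Thompson Sampling with Gaussian priors.

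## 1 Introduction

**Background and motivation.** The data from a bandit experiment often go to an analyst who compares the two sample means as though the sample sizes had been fixed in advance. Kalvit and Zeevi (2021) examined this practice at zero gap. They proved that UCB divides its pulls evenly between tied arms, which makes the $Z$ statistic asymptotically normal, and that its worst-case regret is of order $\sqrt{n\log n}$. Their simulations show non-normality under Thompson Sampling with Gaussian priors, whose regret has the optimal order $\sqrt n$.

A normal approximation controls additive errors, but p-values are read on a multiplicative scale. An error bound of $10^{-3}$ says nothing about a reported value of $10^{-6}$. Conversely, a p-value that is never too small by more than a known constant factor is useful even if $Z$ is far from normal. We call the smallest such factor the *inflation* of the policy. Can a policy with $\mathcal O(\sqrt n)$ regret have bounded inflation, and if so, how small can it be?

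**An illustrative calculation.** The following heuristic predicts the answer. Suppose that at gap $\Delta$ the inferior arm receives about $m(\Delta)$ pulls, so that the final statistic is near $z=\Delta\sqrt{m(\Delta)}$. A change of measure suggests that the *zero-gap* density of $Z$ at $z$ is the normal density multiplied by
$$\sqrt{m(\Delta)}\,\frac{d\Delta}{dz}=\frac{d\log\Delta}{d\log z}.$$
If $m(\Delta)\propto\Delta^{-\gamma}$, the multiplier is $2/(2-\gamma)$. Explore-then-commit has $\gamma=0$ and multiplier $1$. Regret $\mathcal O(\sqrt n)$ calls for $m(\Delta)\lesssim\sqrt n/\Delta$, which suggests $\gamma\geqslant1$ and a multiplier of at least $2$. UCB has $\gamma=2$, where the multiplier diverges. Our theorems make these three predictions precise.

**Previous work.** Most of the literature studies *stability*, the convergence of normalized pull counts to constants, which is sufficient for normality (Lai and Wei, 1982). For UCB, Han, Khamaru and Zhang (2024) give quantitative central limit theorems, and Chen and Lu (2025) find the fluctuations of the counts. Wang, Chen and Lu (2026) find a distortion of order $1/\sqrt{\log n}$ in one-sided tests at fixed levels. Han (2026) describes the non-normal limit under Thompson Sampling.

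Praharaj and Khamaru (2025) show that several minimax-optimal policies are unstable. Chen and Lu (2026) and Halder et al. (2026) show that $\mathcal O(\sqrt n)$ regret excludes stability altogether. These are the closest lower bounds to ours. They concern pull counts, and do not say how wrong the resulting p-value must be.

Other work changes the statistic (Zhang, Janson and Murphy, 2020; Hadad et al., 2021), or trades regret against estimation error or interval length (Simchi-Levi and Wang, 2023; arXiv:2612.06557). We keep the textbook statistic and optimize over policies.

Several of our tools are classical:

- The likelihood decomposition in Lemma 1 goes back to Robbins and Siegmund (1974).
- Computing null probabilities by mixing over alternatives is a method of Lai and Siegmund (1977); see also Siegmund (1985).
- Accumulating a lower bound across scales is in the spirit of Farrell (1964).
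- Sampling in pairs and committing at a geometric checkpoint appears in Perchet et al. (2016). Randomly shifting such a grid is a standard device in online algorithms.
- Confidence widths of roughly $\sqrt n/m$ after $m$ pulls were used by Simchi-Levi, Zheng and Zhu (2022) to lighten the tail of the regret.

**Contributions.** Our main result determines, up to absolute constants, the least regret compatible with any given inflation (Theorem 2). The regret exponent falls continuously from $2/3$ to $1/2$ as the inflation rises from $1$ to $2$. In particular, there is a policy with minimax-rate regret after which twice the textbook p-value is valid in finite samples. Theorem 3 extends the trade-off to confidence intervals.

We also place the two standard algorithms on this scale. At a level fixed by its exploration coefficient, UCB produces to first order as many false rejections as any policy can (Theorem 1). Theorem 4 treats bounded rewards and Thompson Sampling.

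**Organization of the paper.** §2 sets up the problem, §3 states the results with proof sketches, and §4 lists open problems. Complete proofs are in the appendices.

## 2 The model and notation

**Notation.** The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between positive constants. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized. The length of an interval $J$ is $|J|$.

**The model.** Except in Theorem 4, arm $i\in\{1,2\}$ yields independent $\mathcal N(\mu_i,1)$ rewards $X_{i,1},X_{i,2},\dots$, where $\mu=(\mu_1,\mu_2)\in[0,1]^2$. Put $\delta=\mu_1-\mu_2$ and $\Delta=|\delta|$. A policy $\pi$ is any non-anticipating sampling rule. It may randomize and may know the horizon $n\geqslant2$. For a scalar $\nu$, we abbreviate $\mathbb P_{(\nu,\nu)}$ to $\mathbb P_\nu$.

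Let $N_i(t)$ be the number of pulls of arm $i$ by time $t$, and let $\hat X_i(m)$ be the mean of its first $m$ rewards. Write $N_i=N_i(n)$ and $\bar X_i=\hat X_i(N_i)$. The expected regret $R_n(\pi,\mu)$ is $\Delta$ times the expected number of pulls of the inferior arm, and $R_n(\pi)=\sup_\mu R_n(\pi,\mu)$. Without constraints, $\inf_\pi R_n(\pi)\asymp\sqrt n$ (Lattimore and Szepesvári, 2020).

The nominal information, the two-sample statistic and its p-value are
$$I=\frac{N_1N_2}{n},\qquad Z=\sqrt I\,(\bar X_1-\bar X_2),\qquad \mathsf p=2\bar\Phi(|Z|),$$
with $Z=0$ if an arm is never played. The **inflation** of $\pi$ is
$$K_n(\pi)=\sup_{\nu\in[0,1]}\ \sup_{\alpha\in(0,1]}\frac{\mathbb P_\nu(\mathsf p\leqslant\alpha)}{\alpha}\ \geqslant 1 .$$
It is the smallest $K$ for which $K\mathsf p$ is a valid p-value for the hypothesis $\mu_1=\mu_2$.

A policy is **$B$-balanced** if $\mathbb E_\nu[1/N_1+1/N_2]\leqslant B/n$ for all $\nu\in[0,1]$. An exactly even split corresponds to $B=4$.

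**Algorithm 1 (canonical UCB with coefficient $\rho>0$).** Play each arm once. At each later time $t+1$, play an arm maximizing $\hat X_i(N_i(t))+\sqrt{\rho\log t/N_i(t)}$.

## 3 Main results

§3.1 concerns the test at zero gap. §3.2 turns to confidence intervals and to bounded rewards.

### 3.1 Inflation at zero gap

**Theorem 1 (Inflation under UCB).** *Fix $\rho>0$. Let $z_n=\sqrt{\rho\log n}-1/\log n$ and $\alpha_n=2\bar\Phi(z_n)=n^{-\rho/2+o(1)}$. The following hold as $n\to\infty$.*

*(I) Under Algorithm 1, for every $\nu$,*
$$\mathbb P_\nu(\mathsf p\leqslant\alpha_n)\sim\frac\rho2(\log n)^2\,\alpha_n .$$

*(II) Under any sequence of policies,*
$$\int_0^1\mathbb P_\nu(\mathsf p\leqslant\alpha_n)\,d\nu\leqslant(1+o(1))\,\frac\rho2(\log n)^2\,\alpha_n .$$

**Discussion and intuition.** Part (II) includes policies designed solely to produce false rejections. On average over the common mean, none of them beats UCB to first order at level $\alpha_n$. The reason is that UCB leaves the trailing arm when its standardized deficit reaches about $\sqrt{\rho\log n}$. This is the stopping rule of a repeated significance test. Since $\alpha_n\to0$, there is no conflict with asymptotic normality.

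**Proof sketch.** We write the null probability as an integral over gaps. For all gaps between $n^{-1/2+\eta}$ and $n^{-\eta}$, UCB pins $|Z|$ to the same value $\sqrt{\rho\log n}$, up to a polynomially small error. The contributions of order $\log n$ different scales therefore accumulate at one point. See Appendix B. □

**Can the inflation be bounded?** The next policy avoids this accumulation by sending different gaps to different values of $Z$.

**Algorithm 2 (commitment on a randomly shifted grid).**

1. **Input:** $n$, $\beta\in[0,1]$, $M\in(0,n/2]$ and $A\geqslant8$.
2. For real $u$ and $t\geqslant0$, define
$$m_u=\min\{\lceil M4^{-u}\rceil,\lfloor n/2\rfloor\},\qquad I_u=\frac{m_u(n-m_u)}n,$$
$$T_u=\sqrt{I_u}\,\big(\hat X_1(m_u)-\hat X_2(m_u)\big),\qquad\psi(t)=\beta\log_2(1+t/A).$$
3. Draw $U$ uniformly from $(0,1]$. Visit the points $u\in U+\mathbb Z$ in decreasing order, bringing both arms up to $m_u$ pulls.
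4. Stop at the first point $u^*$ with $u^*\leqslant\psi(|T_{u^*}|)$. For all remaining rounds, play arm 1 if $T_{u^*}\geqslant0$ and arm 2 otherwise.

All sufficiently large grid points have $m_u=1$ and are examined together after the first two pulls. Hence $u^*$ is well defined. Also $u^*>-1$, because $\psi\geqslant0$.

**Theorem 2 (The regret–inflation frontier).** *Let $\kappa\in[1,2]$.*

*(I) For every $n\geqslant2$,*
$$c\,n^{2/(2+\kappa)}\leqslant\inf\{R_n(\pi):K_n(\pi)\leqslant\kappa\}\leqslant C\,n^{2/(2+\kappa)}.$$

*(II) For every $B>4$, as $n\to\infty$ and with constants depending only on $B$,*
$$\inf\{R_n(\pi):K_n(\pi)\leqslant\kappa,\ \pi\text{ is }B\text{-balanced}\}\asymp n^{1/\kappa}.$$

*Both upper bounds are achieved by Algorithm 2 with $\beta=\kappa-1$. Under that policy, the zero-gap density of $Z$ is at most $\kappa\phi$.*

**Discussion.** A constant factor in the p-value is worth a power of $n$ in regret. At $\kappa=1$, no policy improves on the explore-then-commit rate $n^{2/3}$, and balanced policies have linear regret. At $\kappa=2$, neither constraint affects the minimax rate. The density bound applies to every rejection region based on $Z$, so it covers one-sided tests too.

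**Proof sketch.** Let $Y=\Delta\sqrt I$, and weight gaps by the scale-invariant measure $d\Delta/\Delta$. If the inflation is at most $\kappa$, the total weight sent to $Y\in[1,y]$ is at most $\kappa\log y$. If the regret is $r$, most gaps in $[r/n,1]$ must be sent to $Y\in[1,\sqrt{2r}]$. Hence $\log(n/r)\leqslant(\kappa/2)\log r+\mathcal O(1)$.

For the upper bound, the random shift turns the density ratio of $Z$ into the expected length of an interval of stopping points. That expected length is at most $1+\beta$. See Appendices C and D. □

The lower-bound argument also shows that unbounded inflation is unavoidable for policies with logarithmic regret.

**Corollary 1.** *If $\Delta R_n(\pi_n,\mu)\leqslant C_0\log n$ for all $n$ and $\mu$, then $K_n(\pi_n)\geqslant(1-o(1))\log n/\log\log n$.*

### 3.2 Beyond zero gap and Gaussian rewards

The textbook interval for $\delta$ is $\bar X_1-\bar X_2\pm z/\sqrt I$. Its error probability exceeds the nominal one by at most the factor
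$$K_n^{\rm ci}(\pi)=\sup_{\mu\in[0,1]^2}\ \sup_{z\geqslant0}\frac{\mathbb P_\mu(|Z-\delta\sqrt I|\geqslant z)}{2\bar\Phi(z)}\ \geqslant K_n(\pi).$$

**Theorem 3 (Confidence intervals at all gaps).** *Fix $\kappa\geqslant1$. As $n\to\infty$, the quantity $\inf\{R_n(\pi):K_n^{\rm ci}(\pi)\leqslant\kappa\}$*

*(I) is of order $\sqrt n$ if $\kappa>2$;*

*(II) equals $n^{2/(2+\kappa)+o(1)}$ if $\kappa\in[1,2]$.*

**Proof sketch.** At a nonzero gap, signal and noise can cancel, which spoils the interval-length bound. For each value of the noise, this happens on a bounded range of scales. Drawing $\log M$ uniformly from a long interval makes that range negligible. See Appendix E. □

**What about Thompson Sampling?** The polynomial lower bounds in Theorem 2 use levels that shrink very quickly with $n$. The threshold $2$ is already present at fixed levels, and it does not depend on Gaussian rewards.

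For rewards in $[0,1]$, let $\hat\sigma^2$ be the empirical variance of all $n$ rewards. Put $\tilde Z=Z/\hat\sigma$, or $0$ if $\hat\sigma=0$, and $\tilde{\mathsf p}=2\bar\Phi(|\tilde Z|)$. Given a sequence of policies $\pi_n$, define
$$e_q(\alpha)=\limsup_{n\to\infty}\mathbb P_q(\tilde{\mathsf p}\leqslant\alpha),$$
where both arms are Bernoulli$(q)$ under $\mathbb P_q$.

**Theorem 4 (Bounded rewards and fixed levels).**

*(I) If the worst-case regret of $\pi_n$ over Bernoulli instances is $\mathcal O(\sqrt n)$, then for almost every $q\in(0,1)$,*
$$\limsup_{\alpha\to0}\ e_q(\alpha)/\alpha\geqslant2 .$$

*(II) If $\Delta R_n(\pi_n,\mu)\leqslant C_0\log(e+n\Delta^2)$ on all Bernoulli instances, then for almost every $q\in(0,1)$,*
$$\limsup_{\alpha\to0}\frac{e_q(\alpha)}{\alpha\log(1/\alpha)}>0 .$$

*(III) Algorithm 2 with $(\beta,M,A)=(1,n/2,8)$ has regret at most $C\sqrt n$ for all rewards in $[0,1]$. If the arms have a common non-degenerate law, then $\limsup_n\mathbb P(\tilde{\mathsf p}\leqslant\alpha)\leqslant2\alpha$ for every $\alpha$.*

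**Discussion.** The hypothesis of (II) says that the inferior arm is pulled $\mathcal O(\log(e+n\Delta^2)/\Delta^2)$ times in expectation. For rewards in $[0,1]$, Agrawal and Goyal (2017) establish this for Thompson Sampling with Gaussian priors while proving their worst-case bound. Audibert and Bubeck (2010) establish it for MOSS. No constant multiplier therefore repairs the p-value after either policy.

**Proof sketch.** For gaps of order $1/\sqrt n$, the Bernoulli likelihood ratio is asymptotically Gaussian. We run the scale argument on short intervals of common means and then shrink the intervals. See Appendix F. □

## 4 Concluding remarks and open problems

Our finite-sample results are for two Gaussian arms with known variance, and Algorithm 2 uses the horizon. It is open whether an anytime policy can combine inflation $2$ with $\mathcal O(\sqrt n)$ regret, and what replaces $2$ when there are more arms.

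For policies with logarithmic regret, we do not know whether Corollary 1 is sharp. For Thompson Sampling we conjecture that $\alpha\log(1/\alpha)$ is the exact order of $e_q(\alpha)$, but have proved only the lower bound in Theorem 4(II). Finally, Theorem 3 leaves a subpolynomial factor undetermined, notably at $\kappa=2$.

---

**Addendum.** Appendix A contains two general lemmas. Appendix B proves Theorem 1. Appendices C and D prove Theorem 2 and Corollary 1. Appendices E and F prove Theorems 3 and 4.

## A Auxiliary results

Let $H$ denote the full history, including the policy's random seed, and let $\ell_\mu(H)$ be its likelihood. Put $\bar\mu=(N_1\mu_1+N_2\mu_2)/n$. This number lies between $\mu_1$ and $\mu_2$, so $\bar\mu\in[0,1]$ whenever $\mu\in[0,1]^2$.

**Lemma 1.** *For Gaussian rewards, any policy and any measurable $g\geqslant0$,*
$$\int_{\mathbb R^2}\mathbb E_\mu\big[g(\delta,H)\,\mathbf 1\{\bar\mu\in[0,1]\}\big]\,d\mu=\int_0^1\mathbb E_\nu\Big[\int_{\mathbb R}g(\delta,H)\,e^{\delta\sqrt IZ-\delta^2I/2}\,d\delta\Big]d\nu .$$

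**Proof.** Up to a factor free of $\mu$, the likelihood is $\exp(-\frac12\sum_iN_i(\bar X_i-\mu_i)^2)$. With $\bar X$ the mean of all $n$ rewards,
$$\sum_iN_i(\bar X_i-\mu_i)^2=(Z-\delta\sqrt I)^2+n(\bar X-\bar\mu)^2 .$$
Hence $\ell_\mu=\ell_{(\bar\mu,\bar\mu)}\,e^{\delta\sqrt IZ-\delta^2I/2}$. For fixed $H$, the linear map $\mu\mapsto(\delta,\bar\mu)$ has Jacobian $1$. Change variables and integrate over $H$, using Tonelli's theorem. □

**Lemma 2.** *Let $\mu\in[0,1]^2$, $\Delta>0$ and $Y=\Delta\sqrt I$. For Gaussian rewards:*

*(a) $\mathbb E_\mu Y^2\leqslant\Delta R_n(\pi,\mu)$.*

*(b) If $\max_i\mu_i+\Delta\leqslant1$, then $\mathbb P_\mu(Y<1)\leqslant80\sqrt{R_n(\pi)/(n\Delta)}$.*

*(c) If $\pi$ is $B$-balanced, then $\mathbb P_\mu(Y<1)\leqslant6\sqrt{B/n}\,/\Delta$.*

*For Bernoulli rewards, (a) holds. So does (b) when $\mu\in[\epsilon,1-\epsilon]^2$ and $\Delta\leqslant\epsilon/2$, with $80$ replaced by a constant depending on $\epsilon$.*

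**Proof.** Part (a) follows from $I\leqslant\min(N_1,N_2)$.

Suppose that $\mu'$ differs from $\mu$ only in arm $i$, whose reward density changes from $p$ to $p'$. Put $\chi=\int p^2/p'\geqslant1$. Then $\ell_\mu^2/\ell_{\mu'}$ equals $\chi^{N_i}$ times the likelihood under which arm $i$ has density $p^2/(\chi p')$. By Cauchy–Schwarz,
$$\mathbb P_\mu(E)^2\leqslant\chi^m\,\mathbb P_{\mu'}(E)\qquad\text{whenever }N_i\leqslant m\text{ on }E.\tag{1}$$
For a shift of size $h$, we have $\chi=e^{h^2}$ in the Gaussian case and $\chi=1+h^2/(\mu_i'(1-\mu_i'))$ in the Bernoulli case.

Let $E_i=\{I<\Delta^{-2},\,N_i\leqslant n/2\}$. On this event $N_i\leqslant2I<2/\Delta^2$.

For (b), suppose $\mu_1>\mu_2$ and put $x=R_n(\pi)/(n\Delta)$. We may assume $x\leqslant1$. Markov's inequality gives $\mathbb P_\mu(N_2>n/2)\leqslant2x$. Under $\mu'=(\mu_1,\mu_2+2\Delta)$ arm 1 is inferior, so $\mathbb P_{\mu'}(E_2)\leqslant2x$. By (1),
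$$\mathbb P_\mu(Y<1)\leqslant2x+e^4\sqrt{2x}\leqslant80\sqrt x .$$
In the Bernoulli case, $\chi^{2/\Delta^2}$ is bounded in terms of $\epsilon$, and the same argument applies.

For (c), move the mean of arm $i$ to the mean $\nu$ of the other arm. Since $1/I=1/N_1+1/N_2$, Markov's inequality gives $\mathbb P_\nu(E_i)\leqslant B/(n\Delta^2)$. By (1), $\mathbb P_\mu(E_i)\leqslant e\sqrt{B/n}/\Delta$. Sum over $i$. □

## B Proof of Theorem 1

Write $f_t=\sqrt{\rho\log t}$. We have $\phi(z)\sim\phi(f_n)$ uniformly over $|z-f_n|\leqslant1/\log n$. By Mills' ratio,
$$\tfrac\rho2(\log n)^2\alpha_n\sim f_n\phi(f_n)\log n .$$

### B.1 Proof of part (II)

Put $z=z_n$ and apply Lemma 1 with $g=\mathbf 1\{z/\sqrt n\leqslant|\delta|\leqslant3z\}/|\delta|$. For given $\delta$, the condition $\bar\mu\in[0,1]$ confines $\mu_1$ to a fixed interval of length $1+|\delta|$. The left side is therefore at most
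$$2\log(3\sqrt n)+6z\sim\log n .$$

On $\{|Z|\geqslant z\}$ we have $1/2\leqslant I\leqslant n/4$, so $y=|\delta|\sqrt I$ covers $[z/2,2z]$. Keeping only those $\delta$ with the sign of $Z$, the inner integral on the right is at least
$$\int_{z/2}^{2z}e^{yz-y^2/2}\,\frac{dy}y=\frac1{\phi(z)}\int_{z/2}^{2z}\phi(y-z)\,\frac{dy}y\sim\frac1{z\phi(z)} .$$
This proves (II).

### B.2 The value of $Z$ under UCB

Fix $\eta\in(0,1/4)$. We claim that, uniformly over $n^{-1/2+\eta}\leqslant\Delta\leqslant n^{-\eta}$, with probability tending to one,
$$\big||Z|-f_n\big|\leqslant1/\log n\qquad\text{and}\qquad\Delta\sqrt I=(1+o(1))f_n .\tag{2}$$

Assume $\mu_1>\mu_2$ and that $n$ is large. Put $\xi_{i,j}=X_{i,j}-\mu_i$ and $V_i(m)=m^{-1/2}\sum_{j\leqslant m}\xi_{i,j}$. Let $\mathcal G$ be the event that
$$|V_i(m)|\leqslant(\log n)^{1/4}\quad\text{and}\quad|\xi_{i,m}|\leqslant\log n\qquad\text{for all }m\leqslant n,\ i\in\{1,2\}.$$
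The law of the iterated logarithm and a union bound give $\mathbb P(\mathcal G)\to1$.

Define $\Lambda_m=\sqrt m\,(\mu_1-\hat X_2(m))=\Delta\sqrt m-V_2(m)$. UCB plays arm 2 at time $t+1\geqslant3$ only if
$$\Lambda_{N_2(t)}\leqslant f_t-\sqrt{N_2(t)/N_1(t)}\,\big(f_t+V_1(N_1(t))\big),\tag{3}$$
and plays arm 1 only if the reverse weak inequality holds. Let
$$m_-=\min\{m:\Lambda_m\geqslant f_n-n^{-\eta/2}\},\qquad m_+=\min\{m:\Lambda_m>f_n\}.$$
On $\mathcal G$ we have $m_\pm\sim f_n^2/\Delta^2$. In particular, $n^{2\eta}\leqslant m_-\leqslant m_+=\mathcal O(f_n^2n^{1-2\eta})$.

*Step 1: on $\mathcal G$, $m_-\leqslant N_2\leqslant m_+$.* If $N_2(t)=m_+$, then $t\geqslant n^{2\eta}$ and so $f_t\geqslant(\log n)^{1/4}$. The right side of (3) is then at most $f_n$, and arm 2 is not played. Thus $N_2\leqslant m_+$.

It follows that arm 1 is played in one of the last $m_++1$ rounds. At that round the right side of (3) is $f_n-\mathcal O(f_n^2n^{-\eta})$, which exceeds $f_n-n^{-\eta/2}$. Thus $N_2\geqslant m_-$.

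*Step 2: $\Lambda_m$ stays close to $f_n$ between $m_-$ and $m_+$.* The recursion
$$\sqrt m\,\Lambda_m=\sqrt{m-1}\,\Lambda_{m-1}+\Delta-\xi_{2,m}$$
shows that $|\Lambda_{m_-}-f_n|\leqslant n^{-\eta/2}$ on $\mathcal G$. Since $m_-$ is a stopping time, $\Gamma_j=-\sum_{l=1}^j\xi_{2,m_-+l}$ is a standard Gaussian random walk.

Let $k=\lceil n^{-\eta/2}\Delta^{-2}\rceil\geqslant n^{3\eta/2}$. On $\mathcal G$, uniformly over $j\leqslant k$,
$$\Lambda_{m_-+j}=\frac{\sqrt{m_-}\,\Lambda_{m_-}+j\Delta+\Gamma_j}{\sqrt{m_-+j}}=f_n+(1+o(1))\frac{n^{-\eta/4}}{f_n}\cdot\frac{\Gamma_j}{\sqrt k}+\mathcal O(n^{-\eta/2}).$$
By Donsker's theorem, with probability tending to one,
$$\max_{j\leqslant k}\Gamma_j\geqslant\sqrt k/\log n\qquad\text{and}\qquad\max_{j\leqslant k}|\Gamma_j|\leqslant\sqrt k\log n .$$
The first inequality gives $m_+\leqslant m_-+k$. The second, with Step 1, then gives $|\Lambda_{N_2}-f_n|\leqslant n^{-\eta/5}$.

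Finally,
$$Z=\sqrt{N_1/n}\,\Lambda_{N_2}+\sqrt{N_2/n}\,V_1(N_1),$$
where $N_2\sim f_n^2/\Delta^2$ and $N_2/n=\mathcal O(f_n^2n^{-2\eta})$. This proves (2).

### B.3 Proof of part (I)

Apply Lemma 1 with $g=\sqrt I\,\phi(Z)\mathbf 1\{|Z|\geqslant z_n\}$. The inner integral on the right equals $\mathbf 1\{|Z|\geqslant z_n\}$. UCB and $Z$ are unchanged when a constant is added to all rewards, so the null probability does not depend on $\nu$.

Restrict the left side to $\mu\in[0,1]^2$ and to the event (2). This yields
$$\mathbb P_\nu(|Z|\geqslant z_n)\geqslant(2-o(1))f_n\phi(f_n)\int_{n^{-1/2+\eta}}^{n^{-\eta}}\frac{1-\Delta}{\Delta}\,d\Delta=(1-4\eta-o(1))f_n\phi(f_n)\log n .$$
Let $\eta\to0$ and combine with part (II). □

## C Lower bounds in Theorem 2, and proof of Corollary 1

Suppose $K_n(\pi)\leqslant\kappa$, where $\kappa\geqslant1$ is arbitrary. For $y>0$,
$$\mathbb E_\nu\cosh(yZ)=1+\int_0^\infty y\sinh(yz)\,\mathbb P_\nu(|Z|\geqslant z)\,dz\leqslant\kappa e^{y^2/2}.$$
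Fix $y_1\geqslant1$ and apply Lemma 1 with $g=\mathbf 1\{1\leqslant|\delta|\sqrt I\leqslant y_1\}/|\delta|$. The substitution $y=|\delta|\sqrt I$ removes $I$ from the right side, and we obtain
$$\int_{[0,1]^2}\mathbb P_\mu(1\leqslant Y\leqslant y_1)\frac{d\mu}\Delta\leqslant2\int_0^1\!\!\int_1^{y_1}e^{-y^2/2}\,\mathbb E_\nu\cosh(yZ)\,\frac{dy}y\,d\nu\leqslant2\kappa\log y_1 .$$

For each signed gap, the instances with $\max_i\mu_i+\Delta\leqslant1$ correspond to an interval of values of $\mu_1$ of length $(1-2\Delta)^+$. Suppose that $\mathbb P_\mu(Y\notin[1,y_1])\leqslant\varepsilon(\Delta)$ on these instances. Then for every $\Delta_0\in(0,1]$,
$$\kappa\log y_1\geqslant\int_{\Delta_0}^1\big(1-2\Delta-\varepsilon(\Delta)\big)\frac{d\Delta}\Delta .\tag{4}$$

Let $r=R_n(\pi)$. Then $r\leqslant n$. Also $r\geqslant1/2$, as one sees from the first pull on the instances $(1,0)$ and $(0,1)$.

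*Part (I).* Take $y_1=\sqrt{2r}$ and $\Delta_0=r/n$. Lemma 2(a,b) allows $\varepsilon(\Delta)=\Delta+80\sqrt{\Delta_0/\Delta}$. By (4),
$$\tfrac\kappa2\log(2r)\geqslant\log(n/r)-C .$$
For $\kappa\in[1,2]$ this gives $r\geqslant cn^{2/(2+\kappa)}$.

*Part (II).* For $n\geqslant B$, take the same $y_1$ and $\Delta_0=\sqrt{B/n}$. Lemma 2(a,c) allows $\varepsilon(\Delta)=\Delta+6\Delta_0/\Delta$. Hence $\kappa\log(2r)\geqslant\log(n/B)-C$, and $r\geqslant c(n/B)^{1/\kappa}$.

*Corollary 1.* Take $y_1^2=\log n\,\log\log n$ and $\Delta_0=\sqrt{C_0\log n/n}$. The regret at gap $\Delta$ is at most $\min\{n\Delta,\,C_0\log n/\Delta\}\leqslant n\Delta_0$. We may therefore take
$$\varepsilon(\Delta)=\frac{C_0}{\log\log n}+80\sqrt{\Delta_0/\Delta}.$$
Then (4) reads $(\frac12+o(1))\,\kappa\log\log n\geqslant(\frac12-o(1))\log n$. □

## D Upper bounds in Theorem 2

Throughout this appendix the policy is Algorithm 2. Write $x_u=M4^{-u}$. Since $m_u/4\leqslant m_{u+1}\leqslant m_u\leqslant n/2$, and since $x_u\leqslant2n$ for $u>-1$, we have
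$$\tfrac14\leqslant\frac{I_{u+1}}{I_u}\leqslant1,\qquad\frac{x_u}{12}\leqslant I_u\leqslant m_u\leqslant\lceil x_u\rceil\qquad(u>-1).\tag{5}$$

### D.1 The density of the statistic

Let $G$ be a standard Gaussian vector in $\mathbb R^2$ and let $W=\sqrt2\,|G|$. Then $\mathbb EW^2=4$ and $\mathbb EW\leqslant2$. Define the random interval
$$J(t)=\Big(\psi\big((|t|/2-W)^+\big)-1,\ \ \psi(|t|+W)\Big].$$

**Lemma 3.** *(a) Under $\mathbb P_\mu$, the variable $Z-\delta\sqrt I$ has a density bounded by*
$$\phi(z)\int_{-1}^\infty\mathbb P\big(u\in J(z+\delta\sqrt{I_u})\big)\,du .$$

*(b) $\mathbb E|J(t)|\leqslant1+\beta$ for every real $t$.*

**Proof.** (a) Condition on $U$ and fix a grid point $u>-1$. Stopping at $u$ implies the event
$$F_u=\{\psi(|T_{u+1}|)-1<u\leqslant\psi(|T_u|)\}.$$
Let $\zeta_i$ be the value of $Z-\delta\sqrt I$ computed from the first $n-m_u$ rewards of arm $i$ and the first $m_u$ rewards of the other arm. It is standard normal. For $v\in\{u,u+1\}$,
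$$\operatorname{Cov}(\zeta_i,T_v)=\sqrt{I_uI_v}\,\Big(\frac1{n-m_u}+\frac1{m_u}\Big)=\sqrt{I_v/I_u}.$$
The Gaussian vector $(\zeta_i,T_u,T_{u+1})$ therefore has the same law for $i=1$ and $i=2$. For a Borel set $S$, it follows that
$$\begin{aligned}\mathbb P(u^*=u,\ Z-\delta\sqrt I\in S)&\leqslant\mathbb P(F_u,\,T_u\geqslant0,\,\zeta_1\in S)+\mathbb P(F_u,\,T_u<0,\,\zeta_2\in S)\\&=\mathbb P(F_u,\,\zeta_1\in S).\end{aligned}$$

Put $t=z+\delta\sqrt{I_u}$ and $\gamma=\sqrt{I_{u+1}/I_u}\geqslant1/2$. Given $\zeta_1=z$, the pair $(T_u,T_{u+1})$ is Gaussian with mean $(t,\gamma t)$. Its conditional variances are at most the unconditional ones, which are $2I_v/m_v\leqslant2$. Its conditional law is thus that of
$$\big(t+\langle a,G\rangle,\ \gamma t+\langle b,G\rangle\big)\qquad\text{for some }|a|,|b|\leqslant\sqrt2 .$$
In this representation $|T_u|\leqslant|t|+W$ and $|T_{u+1}|\geqslant(|t|/2-W)^+$. Hence $\mathbb P(F_u\mid\zeta_1=z)\leqslant\mathbb P(u\in J(t))$. Summing over the grid and averaging over $U$ gives the integral over $u$.

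(b) Put $D=A+(|t|/2-W)^+$ and $D_0=A+|t|/2$. Then $|J(t)|=1+\beta\log_2Q$, where
$$Q=\frac{A+|t|+W}{D}\leqslant2+\frac{3W-A}D .$$
Since $D\leqslant D_0\leqslant D(1+W/A)$ and $A\geqslant8$,
$$\mathbb EQ\leqslant2+\frac{3\,\mathbb EW+3\,\mathbb EW^2/A-A}{D_0}\leqslant2 .$$
Jensen's inequality completes the proof. □

At $\delta=0$, the integral in (a) equals $\mathbb E|J(z)|$. The density of $Z$ is then at most $(1+\beta)\phi$, so $K_n\leqslant1+\beta$.

If $\beta=0$, then $J(t)=(-1,0]$ for all $t$. In that case $Z-\delta\sqrt I$ is standard normal at every gap.

### D.2 The regret

**Lemma 4.** *For unit-variance Gaussian rewards with $\Delta\leqslant1$, or for rewards in $[0,1]$, the regret of Algorithm 2 is at most*
$$C\big(n/\sqrt M+A\,M^{1/(1+\beta)}\big).$$

**Proof.** Suppose $\delta>0$; the other case is symmetric. In both reward models,
$$\mathbb P\big(\pm(T_u-\Delta\sqrt{I_u})\geqslant s\big)\leqslant e^{-s^2/4}\qquad(s\geqslant0).\tag{6}$$
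The stopping condition is $|T_u|\geqslant a_u$. Here $a_u=0$ for $u\leqslant0$. For $u>0$ we have $a_u=A(2^{u/\beta}-1)\geqslant Au/2$, read as $\infty$ when $\beta=0$. We condition on $U$, and all sums run over the grid.

*Wrong commitment.* Committing to arm 2 at $u$ requires $T_u\leqslant-a_u$. By (5), (6) and the bound $\Delta e^{-\Delta^2I_u/4}\leqslant I_u^{-1/2}$, its expected cost is at most
$$n\Delta\sum_{u>-1}e^{-a_u^2/4}e^{-\Delta^2I_u/4}\leqslant\frac{Cn}{\sqrt M}\sum_{u>-1}2^ue^{-4(u^+)^2}\leqslant\frac{Cn}{\sqrt M}.$$

*Exploration.* Its expected cost is at most $1+\Delta\,\mathbb Ex_{u^*}$. If $\beta=0$, this is at most $1+4M$. Now let $\beta>0$. Stopping at $v-1$ requires $T_v<a_v$, so
$$\Delta\,\mathbb Ex_{u^*}\leqslant4\sum_{v>0}\Delta x_v\,\mathbb P(T_v<a_v).$$

If $\Delta\sqrt{I_v}>2a_v$, the summand is at most $\Delta x_ve^{-\Delta^2I_v/16}\leqslant C\sqrt{x_v}$. These terms add up to at most $C\sqrt M$.

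Otherwise (5) gives $\Delta\sqrt{x_v}\leqslant7A\,(M/x_v)^{1/(2\beta)}$. Since $\beta\leqslant1$ and $7A/\Delta\geqslant1$,
$$x_v\leqslant(7A/\Delta)^{2\beta/(1+\beta)}M^{1/(1+\beta)}\leqslant(7A/\Delta)\,M^{1/(1+\beta)}.$$
The $x_v$ form a geometric sequence, so these terms add up to at most $CAM^{1/(1+\beta)}$. Finally, $1$ and $\sqrt M$ are both at most $n/\sqrt M$. □

### D.3 Choice of parameters

Take $\beta=\kappa-1$. For part (I), take $A=8$ and $M=\frac12n^{2\kappa/(2+\kappa)}$ in Lemma 4.

For part (II), take $M=n/2$, which gives regret at most $CAn^{1/\kappa}$. It remains to check balance. If $u^*\leqslant0$, then $m_{u^*}=\lfloor n/2\rfloor$ and $n/I=4+o(1)$. By (5) and (6) at zero gap,
$$\mathbb E_\nu[n/I;\,u^*>0]\leqslant\int_0^\infty24\cdot4^u\cdot2e^{-A^2u^2/16}\,du ,$$
which tends to $0$ as $A\to\infty$. So the policy is $B$-balanced once $A$ and $n$ are large enough in terms of $B$. □

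## E Proof of Theorem 3

Fix $h>0$ and $M_0\in(0,n/2]$. Draw $V$ uniformly from $[0,h]$, and run Algorithm 2 with $A=8$ and $M=M_04^{-V}$. We show that this policy satisfies
$$K_n^{\rm ci}\leqslant1+\beta+80/h,\qquad R_n\leqslant C\big(2^hn/\sqrt{M_0}+M_0^{1/(1+\beta)}\big).\tag{7}$$
The regret bound follows from Lemma 4.

The information at grid point $u$ depends only on $w=u+V$. Denote it by $I(w)$, and put $s_w=\delta\sqrt{I(w)}$. By Lemma 3(a), the density of $Z-\delta\sqrt I$ at $z$ is at most $\phi(z)$ times
$$\frac1h\,\mathbb E\int_{-1}^\infty\big|J(z+s_w)\cap[w-h,w]\big|\,dw .\tag{8}$$

For $0<t\leqslant t'$, we have $\psi(t')-\psi(t)\leqslant\min\{t'-t,\ \log_2(t'/t)\}$. Consequently,
$$J(t)\subset\big[\psi(|t|)-2-W,\ \psi(|t|)+W\big].\tag{9}$$

*The range of cancellation.* Let
$$\mathcal B=\{w>-1:\ |s_w|>1,\ |z|/2<|s_w|<2|z|\}.$$
On $\mathcal B$ we have $I(w)>1$, because $\Delta\leqslant1$. By (5), $I(w)$ then lies between $1/12$ and $2$ times $M_04^{-w}$. Thus $z^2/8<\delta^2M_04^{-w}<48z^2$, and $\mathcal B$ has measure at most $\log_4384<5$.

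*Outside that range.* Put $\psi_w^*=\psi(|z|+|s_w|)$ and $F(w)=w-\psi_w^*$. Since $|s_w|$ is non-increasing, $F(w')-F(w)\geqslant w'-w$ for $w'\geqslant w$. So the preimage of an interval under $F$ has measure at most the length of that interval.

For $w\notin\mathcal B$, either $|z+s_w|\geqslant|z|+|s_w|-2$ or $|z+s_w|\geqslant(|z|+|s_w|)/3$. In both cases $\psi_w^*-2\leqslant\psi(|z+s_w|)\leqslant\psi_w^*$. By (9), the integrand in (8) then vanishes unless $F(w)\in[-4-W,\,h+W]$.

*Adding up.* The deterministic set $F^{-1}([0,h])$ contributes at most $(1+\beta)h$ to the expected integral, by Lemma 3(b). The other contributing $w$ have measure at most $9+2W$, and the integrand there is at most $2+2W$. Since $\mathbb E[(9+2W)(2+2W)]\leqslant78$, this proves (7).

For part (I), take $\beta=1$, $M_0=n/2$ and $h=80/(\kappa-2)$. The matching lower bound is the unconstrained one.

For part (II), the lower bound follows from Theorem 2 because $K_n^{\rm ci}\geqslant K_n$. At $\kappa=1$, the upper bound follows from Appendix D with $\beta=0$. For $\kappa>1$ and large $n$, take
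$$h=\sqrt{\log n},\qquad\kappa'=\kappa-80/h,\qquad\beta=\kappa'-1,\qquad M_0=\tfrac12n^{2\kappa'/(2+\kappa')}.$$
Then (7) gives $K_n^{\rm ci}\leqslant\kappa$ and regret at most $n^{2/(2+\kappa)}e^{C\sqrt{\log n}}$. □

## F Proof of Theorem 4

### F.1 Proof of parts (I) and (II)

Since regret is at most $n\Delta$, the hypothesis of (II) implies that of (I). In both cases $\Delta R_n(\pi_n,\mu)\leqslant\omega(\sqrt n\Delta)$, where $\omega(\theta)=C_0\theta$ in (I) and $\omega(\theta)=C_0\log(e+\theta^2)$ in (II).

Fix $\epsilon>0$, an interval $\mathcal Q\subset[\epsilon,1-\epsilon]$, and numbers $\theta_1,y_1>1$. We consider $\mu\in\mathcal Q^2$ with $\theta=\sqrt n\Delta\in[1,\theta_1]$. All $o(1)$ terms are uniform over these instances. Let $S_i=\sum_{j\leqslant N_i}(X_{i,j}-\mu_i)$ and
$$\mathcal E=\big\{1\leqslant Y\leqslant y_1,\ \ |Z|\leqslant y_1,\ \ |S_1|+|S_2|\leqslant n^{2/3}\big\}.$$

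*Step 1: the probability of $\mathcal E$.* Suppose arm 2 is inferior. Orthogonality of martingale increments gives $\mathbb ES_i^2\leqslant\mathbb EN_i$. On $\{Y\geqslant1\}$ we have $I^{-1/2}\leqslant\Delta$ and
$$Z=\delta\sqrt I+\frac{N_2S_1-N_1S_2}{n\sqrt I}.$$
On that event, therefore,
$$\max\{Y,|Z|\}\leqslant Y+\Delta N_2|S_1|/n+\Delta|S_2| .$$
By Cauchy–Schwarz and $N_2^2\leqslant nN_2$, each of the three terms has mean at most $\Delta\sqrt{\mathbb EN_2}\leqslant\sqrt{\omega(\theta)}$. With Lemma 2(b) and Markov's inequality,
$$\mathbb P_\mu(\mathcal E)\geqslant1-\frac{C_1}{\sqrt\theta}-\frac{3\sqrt{\omega(\theta)}}{y_1}-o(1),\tag{10}$$
where $C_1$ depends only on $C_0$ and $\epsilon$.

*Step 2: the likelihood ratio on $\mathcal E$.* Put $q=\bar\mu\in\mathcal Q$, $\sigma_q^2=q(1-q)$ and $h_i=\mu_i-q=\mathcal O(n^{-1/2})$. Taylor expansion gives
$$\log\frac{\ell_\mu}{\ell_{(q,q)}}=\sum_iN_i\left[\frac{h_i(\bar X_i-q)}{\sigma_q^2}-\frac{h_i^2}{2\sigma_q^2}+\mathcal O\big(h_i^2|\bar X_i-q|+|h_i|^3\big)\right].$$
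We have $\sum_iN_ih_i(\bar X_i-q)=\delta\sqrt IZ$ and $\sum_iN_ih_i^2=\delta^2I$. On $\mathcal E$, the remainder is $\mathcal O(n^{-1/3})$ and $\hat\sigma=\sigma_q+o(1)$. Thus, on $\mathcal E$ and for large $n$,
$$\frac{\ell_\mu}{\ell_{(q,q)}}=(1+o(1))\,e^{y\tilde Z-y^2/2},\qquad y=\frac{\delta\sqrt I}{\sigma_q},\qquad|\tilde Z|\leqslant z_q:=\frac{2y_1}{\sigma_q}.$$

*Step 3: integration over scales.* Integrate $\mathbb P_\mu(\mathcal E)/\Delta$ over the instances under consideration. Changing variables to $(\delta,q)$ for each history, as in Lemma 1, bounds this integral by
$$(2+o(1))\int_{\mathcal Q}\int_{1/\sigma_q}^{y_1/\sigma_q}e^{-y^2/2}\Big(1+\int_0^{z_q}y\sinh(yz)\,\mathbb P_q(|\tilde Z|\geqslant z)\,dz\Big)\frac{dy}y\,dq .\tag{11}$$
By (10), the same integral is at least $2|\mathcal Q|L-o(1)$, where
$$L=\log\theta_1-2C_1-\frac3{y_1}\int_1^{\theta_1}\sqrt{\omega(\theta)}\,\frac{d\theta}\theta .$$

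Let $\tau_q(z)=\limsup_n\mathbb P_q(|\tilde Z|\geqslant z)$ and
$$\Psi_q(y)=e^{-y^2/2}\Big(1+\int_0^\infty y\sinh(yz)\,\tau_q(z)\,dz\Big).$$
The integrands and domains in (11) are bounded, so the reverse Fatou lemma applies as $n\to\infty$. Since $\mathcal Q$ is arbitrary, we may then apply Lebesgue's differentiation theorem. Enlarging $z_q$ to $\infty$ afterwards gives
$$\int_{1/\sigma_q}^{y_1/\sigma_q}\Psi_q(y)\,\frac{dy}y\geqslant L\qquad\text{for almost every }q\in[\epsilon,1-\epsilon].\tag{12}$$
We use (12) only for countably many triples $(\epsilon,y_1,\theta_1)$, so a single null set covers them all.

*Part (I).* Take integers $y_1\to\infty$ and $\theta_1=y_1^2$. Then $L\geqslant2\log y_1-\mathcal O(1)$, and so $\limsup_{y\to\infty}\Psi_q(y)\geqslant2$.

If $\tau_q(z)\leqslant2\kappa\bar\Phi(z)$ for all $z\geqslant z_0$, then
$$\Psi_q(y)\leqslant e^{-y^2/2}\cosh(yz_0)+\kappa=\kappa+o(1)\qquad(y\to\infty).$$
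Hence $\kappa\geqslant2$.

*Part (II).* Take integers $y_1\to\infty$ and $\log\theta_1=c_1y_1^2$. Choose $c_1>0$ so small that $3\sqrt{\omega(\theta_1)}\leqslant y_1/2$ for large $y_1$. Then $L\geqslant c_1y_1^2/2-2C_1$, and so $\limsup_{y\to\infty}\Psi_q(y)/y^2>0$.

If $\tau_q(z)\leqslant\lambda z\phi(z)$ for all large $z$, then
$$\Psi_q(y)\leqslant o(1)+\lambda y\int_0^\infty z\,\phi(z-y)\,dz\leqslant o(1)+\lambda y(y+1).$$
So $\lambda$ cannot be arbitrarily small. The claim follows because $z\phi(z)\sim\alpha\log(1/\alpha)$ when $\alpha=2\bar\Phi(z)\to0$.

### F.2 Proof of part (III)

The regret bound is Lemma 4. Let the common reward law have variance $\sigma^2\in(0,1/4]$. The $n$ observed rewards are then i.i.d., so $\hat\sigma\to\sigma$ in probability.

Condition on $U$. By (6) at zero gap, $\mathbb P(u^*>j)\to0$ as $j\to\infty$, uniformly in $n$. For the finitely many grid points in $(-1,j]$, the ratios $m_u/n$ have positive limits.

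Consider the vector formed by the corresponding statistics $T_u$ and the two possible final values of $Z$ at each point, all divided by $\sigma$. By the multivariate central limit theorem, it has the same limit law as its counterpart for unit-variance Gaussian rewards. Every coordinate has a non-degenerate normal limit, so the boundaries of the stopping, commitment and rejection events have limiting probability zero.

Expressed in terms of $T_u/\sigma$, the policy is Algorithm 2 with $A=8/\sigma\geqslant8$. After averaging over $U$, the rejection probability therefore differs by $o(1)$ from that of this policy with Gaussian rewards. The latter is at most $2\alpha$ by Lemma 3. □
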